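# Compactness and Almost Periodic Limits of Inertial Krasnosel'skiĭ–Mann and Ishikawa-Type Schemes with Diffuse Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the scheme of Ungchittrakool and Artsawang does when its relaxation parameters $s_k,t_k\in[0,1]$ satisfy only $\liminf(s_k+t_k)>0$. Let $T$ be a nonexpansive mapping with a fixed point in a Hilbert space. We assume summable inertial and error terms, and Tikhonov weights that tend to zero, are not summable, and are diffuse. Diffuseness follows from bounded variation and is unnecessary in finite dimension. The iterates may then diverge, but we prove that they are always relatively compact. They are asymptotic in norm to an explicit projected affine recursion on the set of almost periodic points of $T$. We characterize the mappings for which all such parameters give convergence. For weights of bounded variation and $s_k,t_k$ bounded away from zero, we determine when the scheme converges for every $T$ and identify the limit, which can have period two.

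*2020 Mathematics Subject Classification.* 47H09, 47J26, 47H05, 37B20.

*Key words and phrases.* Krasnosel'skiĭ–Mann algorithm; Halpern iteration; Tikhonov regularization; almost periodic point; monotone inclusion.

## 1. Introduction

Let $H$ be a real Hilbert space, $I$ the identity, and $P_C$ the metric projection onto a nonempty closed convex set $C$. For $T:H\to H$ and $\lambda\in[0,1]$, put $T_\lambda:=(1-\lambda)I+\lambda T$. We use three notions.

(i) $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$.

(ii) A mapping is *$\tau$-averaged* if it equals $T_\tau$ with $T$ nonexpansive and $\tau\in(0,1)$.

(iii) A point $x$ is *almost periodic* if, for every $\epsilon>0$, the set $R_\epsilon(x):=\{n\ge0:\|T^nx-x\|<\epsilon\}$ has bounded gaps, that is, meets every sufficiently long interval of nonnegative integers.

From now on $T$ is nonexpansive and its fixed point set $F(T)$ is nonempty. The set of its almost periodic points is denoted by $K$.

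**Fixed Point Problem.** The aim is to approximate $\hat x:=P_{F(T)}(0)$ in norm.

The Picard iteration can oscillate, as it does for $Tx=1-x$ on $\mathbb R$. The Krasnosel'skiĭ–Mann iteration $u_{k+1}=T_{1/2}u_k$ converges weakly to a fixed point [1], but the example of Genel and Lindenstrauss [2] shows that it need not be relatively compact.

In 1967, Halpern [3] introduced an iteration which, with the origin as anchor, can be written as
$$u_{k+1}=T(\rho_ku_k),\qquad \rho_k=1-\alpha_k. \tag{1.1}$$
For convergence to $\hat x$ for every $T$, one needs
$$\alpha_k\to0,\qquad \sum_k\alpha_k=\infty. \tag{1.2}$$
Wittmann [4] proved strong convergence when $(\alpha_k)$ also has bounded variation, and Xu [5] when $\alpha_{k+1}/\alpha_k\to1$. Condition (1.2) alone is not sufficient; see Suzuki [6]. It is sufficient for averaged mappings [7, 8] and for strongly nonexpansive mappings [9].

Boţ, Csetnek and Meier [10] treated the scheme $u_{k+1}=T_{t_k}(\rho_ku_k)$. Dinis and Pinto [11] alternated Halpern and Mann steps, keeping the relaxation parameters away from $0$ and $1$; see also [12]. In 2025, Ungchittrakool and Artsawang [13] proposed an inertial and inexact version of
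$$v_k=T_{s_k}u_k,\qquad u_{k+1}=T_{t_k}(\rho_kv_k). \tag{1.3}$$
They proved that $u_k\to\hat x$ under Wittmann's conditions, summability of the perturbations, and
$$\sum_k(1-s_k)<\infty,\qquad \limsup_k t_k<1,\qquad \sum_k|t_{k+1}-t_k|<\infty. \tag{1.4}$$

Under (1.4), the first step of (1.3) is asymptotically a Picard step without regularization. If $t_k$ approaches $1$ as well, the Tikhonov factor acts at every second point of a Picard orbit, and it can sustain an oscillation. This suggests the following question: *what does the scheme compute when (1.4) is dropped?*

The convergence theorems above do not describe this regime. Our main contribution is such a description. Assume summable perturbations, $\liminf(s_k+t_k)>0$, condition (1.2) and, in infinite dimension, a diffuseness condition weaker than those of Wittmann and Xu. We prove the following.

- The iterates approach a compact subset of $K$ that depends only on $T$. They follow a projected affine recursion on $K$ (Theorem 3.1).
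- All such parameters give convergence for a given $T$ if and only if $P_K(0)$ is a fixed point (Theorem 3.2).
- Under two further averaging conditions, the iterates approach a single almost periodic orbit, which we identify (Theorem 3.3).
- Under Wittmann's or Xu's condition and $\liminf s_kt_k>0$, the scheme converges for every $T$ exactly when it converges for $Tx=1-x$. Then $v_k$ tends to the minimizer of $\|x\|^2+\frac\gamma2\|x-Tx\|^2$ over $F(T^2)$, where $\gamma\in[0,\infty]$ is the mean ratio of $2-s_k-t_k$ to $\alpha_k$. The value $\gamma=\infty$ corresponds to $\hat x$ (Theorem 3.4).

To our knowledge, the first two statements are new even for (1.1).

Several ingredients are classical. The isometric and affine behavior of nonexpansive mappings on limit sets goes back to Edelstein [14] and Dafermos and Slemrod [15]. Weak limit sets and weak almost periodicity of unregularized orbits were studied by Bruck [16] and by Ruess and Summers [17]. We also use Furstenberg's correspondence principle [18], Hutchinson's construction of invariant compact sets [19], and an error condition of Kushner–Clark type [20].

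Section 2 contains the auxiliary results and Section 3 the main theorems. Section 4 treats monotone inclusions, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

Write $r(x):=\|x-Tx\|$. This function is $2$-Lipschitz. The following facts are standard; see [1].

**Lemma 2.1.** *Let $x,y\in H$ and $\lambda\in[0,1]$, and let $C$ be nonempty, closed and convex.*

1. $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$.
2. *$P_C$ is nonexpansive, and $c\in C$ equals $P_Cx$ if and only if $\langle x-c,c'-c\rangle\le0$ for all $c'\in C$.*
3. *$T_\lambda$ is nonexpansive, $r(T_\lambda x)\le r(x)$, and $\|T_\lambda x-\hat x\|^2\le\|x-\hat x\|^2-\lambda(1-\lambda)r(x)^2$.*

Fix $(\alpha_k)\subseteq[0,1]$ satisfying (1.2). An *interval* $\Delta$ is a finite set of consecutive indices. Its *mass* is $\alpha(\Delta):=\sum_{k\in\Delta}\alpha_k$, and we use the same notation for other sequences and finite sets.

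A sequence $(e_k)$ in $\mathbb R$ or $H$ is *negligible* if for every $\epsilon>0$ there is $k_0$ such that
$$\Big\|\sum_{k\in\Delta}e_k\Big\|\le\epsilon\,(1+\alpha(\Delta))\quad\text{for all intervals }\Delta\subseteq[k_0,\infty). \tag{2.1}$$
A nonnegative sequence $(\ell_k)$ is *tame* if $\ell(\Delta)\le M(1+\alpha(\Delta))$ for some $M$ and all intervals $\Delta$.

Negligible sequences tend to zero and form a vector space. They include the absolutely summable sequences, the differences $h_{k+1}-h_k$ of null sequences, and all sequences with $\|e_k\|\le o(1)\ell_k$ and $(\ell_k)$ tame.

**Lemma 2.2.** *Let $(e_k)$ be negligible.*

1. *If $c_k,\sigma\ge0$ and $c_{k+1}\le(1-\alpha_k)c_k+\alpha_k\sigma+e_k$, then $\limsup c_k\le\sigma$.*
2. *If $(h_k)$ is bounded and $(\|h_{k+1}-h_k\|)$ is tame, then $(\langle e_k,h_k\rangle)$ is negligible.*

*Proof.* Take $\epsilon$ and $k_0$ as in (2.1).

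(1) Call $k\ge k_0$ *low* if $c_k<\sigma+2\epsilon$. If $\Delta=[m,n)\subseteq[k_0,\infty)$ contains no low index, summation gives $c_n\le c_m+\epsilon-\epsilon\alpha(\Delta)$. Hence a low index exists. If $m-1$ is low, then $c_m\le\sigma+4\epsilon$. Taking for $m-1$ the last low index before $n$, we get $c_n\le\sigma+5\epsilon$ for all large $n$.

(2) Cut $\Delta\subseteq[k_0,\infty)$ into at most $1+\alpha(\Delta)$ intervals of mass at most $2$. On each of them, summation by parts bounds $|\sum\langle e_k,h_k\rangle|$ by $3\epsilon(\sup\|h_k\|+3M)$, where $M$ is the constant of tameness. ∎

A set $E\subseteq\mathbb N$ is *thin* if $\sup_n|E\cap[n,n+L)|/L\to0$ as $L\to\infty$. We call $(\alpha_k)$

- *diffuse* if $(\alpha_k\mathbf 1_E(k))$ is negligible for every thin set $E$;
- *regular* if $(|\alpha_{k+1}-\alpha_k|)$ is negligible.

The conditions of Wittmann and Xu each imply regularity.

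**Lemma 2.3.**

1. *If $(\alpha_k)$ is regular, then it is diffuse, and $(\alpha_k(h_{k+1}-h_k))$ is negligible for every bounded sequence $(h_k)$.*
2. *Let $\alpha_k=g_k\alpha_k'\in[0,1]$, where $(\alpha'_k)\subseteq[0,1]$ is nonincreasing and satisfies (1.2). If $(g_k)$ is bounded and $g_k\ge c>0$ on a set with bounded gaps, then $(\alpha_k)$ satisfies (1.2) and is diffuse.*

*Proof.* (1) Let $E$ be thin. Choose $L$ so that every interval of length $L$ contains at most $\epsilon L$ points of $E$. On such an interval, the maximum of $\alpha_k$ is at most its mean plus its variation. Cutting $\Delta$ into intervals of length $L$ and a shorter remainder, we obtain
$$\alpha(E\cap\Delta)\le\epsilon\alpha(\Delta)+\epsilon L\sum_{k\in\Delta}|\alpha_{k+1}-\alpha_k|+L\max_{k\in\Delta}\alpha_k .$$
This gives diffuseness. The other claim follows from
$$\alpha_k(h_{k+1}-h_k)=(\alpha_{k+1}h_{k+1}-\alpha_kh_k)-(\alpha_{k+1}-\alpha_k)h_{k+1}.$$

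(2) By (1), $(\alpha'_k)$ is diffuse. Suppose that every interval of length $L$ contains an index with $g_k\ge c$. Monotonicity gives $\alpha'(\Delta)\le L+(L/c)\alpha(\Delta)$. Also $\alpha(E\cap\Delta)\le(\sup g_k)\,\alpha'(E\cap\Delta)$. The claims follow. ∎

The next proposition is essentially known [14, 15]. We prove the form that we need.

**Proposition 2.1.**

1. *The following are equivalent: (a) $x\in K$; (b) every $R_\epsilon(x)$ has positive lower density; (c) the sequence $(T^nx)$ is relatively compact and has $x$ as a cluster point.*
2. *$K$ is closed and convex, and $T(K)=K$. There is an orthogonal operator $U$ on $H$ such that $T$ agrees on $K$ with $Ax:=\hat x+U(x-\hat x)$. Moreover, $AP_K=P_KA$.*
3. *If $C\subseteq K$ is compact, then $\bigcup_{n\ge0}T^n(C)$ is relatively compact.*

*Proof.* (1) Clearly (a) implies (b).

Assume (b). Then $x$ is a cluster point of its orbit. If $\|T^ix-T^jx\|\ge2\epsilon$, then $R_\epsilon(x)+i$ and $R_\epsilon(x)+j$ are disjoint. Hence the $2\epsilon$-separated subsets of the orbit have bounded cardinality, which gives (c).

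Assume (c). Let $O(x)$ be the closure of the orbit, and let $T^{n_j}x\to x$ with $n_j\to\infty$. Then $T^{n_j}y\to y$ for every $y\in O(x)$, so $T$ is isometric on $O(x)$. Choose $L$ so that every point of the orbit is at distance less than $\epsilon$ from $\{T^ix:i<L\}$. For each $n\ge L$ there is then $i<L$ with $\|T^{n-i}x-x\|=\|T^nx-T^ix\|<\epsilon$. This is (a).

(2) If $\|x-y\|<\epsilon/3$, then $R_{\epsilon/3}(y)\subseteq R_\epsilon(x)$, so $K$ is closed. Since $R_\epsilon(x)\subseteq R_\epsilon(Tx)$, we have $T(K)\subseteq K$. For $x\in K$, a cluster point of $(T^{n_j-1}x)$ is a preimage of $x$ in $K$.

Let $x,y\in K$. Choose a convergent subsequence $(T^{m_j}x,T^{m_j}y)$ with $n_j:=m_{j+1}-m_j\to\infty$. As $T$ is isometric on $O(x)$ and on $O(y)$, we get $T^{n_j}x\to x$ and $T^{n_j}y\to y$. Therefore $\|T^nx-T^ny\|=\|x-y\|$ for all $n$. Strict convexity of the norm now gives
$$T^n((1-\lambda)x+\lambda y)=(1-\lambda)T^nx+\lambda T^ny\qquad(0\le\lambda\le1).$$
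By (c), $K$ is convex.

The mapping $h\mapsto T(\hat x+h)-\hat x$ takes $K-\hat x$ onto itself and preserves inner products. It extends to an orthogonal operator on the closed span of $K-\hat x$. We extend it by the identity on the orthogonal complement to obtain $U$. Since $A$ is an isometry with $A(K)=K$, it commutes with $P_K$.

(3) The union lies within $\epsilon$ of the orbits of a finite $\epsilon$-net of $C$, so it is totally bounded. ∎

## 3. Main Results

We study the algorithm of [13], allowing its relaxation parameters to take the value $1$.

**Algorithm 3.1.**

*Initialization.* Take $(\theta_k),(s_k),(t_k),(\rho_k)\subseteq[0,1]$, $(\varepsilon_k)\subseteq H$ and $u_0,u_1\in H$.

*Iterative steps.* For $k\ge1$, compute:

- **Step 1.** $w_k:=u_k+\theta_k(u_k-u_{k-1})$.
- **Step 2.** $v_k:=T_{s_k}w_k$.
- **Step 3.** $u_{k+1}:=T_{t_k}(\rho_kv_k)+\varepsilon_k$.

We write $\alpha_k:=1-\rho_k$ and $\beta_k:=2-s_k-t_k$.

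**Assumption 1.**

1. $\liminf_k(s_k+t_k)>0$.
2. $\alpha_k\to0$ *and* $\sum_k\alpha_k=\infty$.
3. *$(\alpha_k)$ is diffuse, or $\dim H<\infty$.*
4. $\sum_k\big(\theta_k\|u_k-u_{k-1}\|+\|\varepsilon_k\|\big)<\infty$.

**Remark 3.1.** The hypotheses of [13] imply Assumption 1. By Lemma 2.3, conditions (2) and (3) also hold for every sequence with $c/k\le\alpha_k\le c'/k$ and $c>0$, however irregular. The choice $s_k=0$, $t_k=1$, $\theta_k=0$, $\varepsilon_k=0$ gives (1.1).

**Lemma 3.1.** *Let Assumption 1 hold, and let $(u_k'),(v_k')$ be generated by (1.3) from $u_1'=\hat x$. Then $\|u_k-u_k'\|+\|v_k-v_k'\|\to0$. Moreover, $u_k'$ and $v_k'$ lie in the closed ball $B$ with center $\hat x$ and radius $\|\hat x\|$.*

*Proof.* We have
$$\|v_k-v_k'\|\le\|u_k-u_k'\|+\theta_k\|u_k-u_{k-1}\|,\qquad \|u_{k+1}-u'_{k+1}\|\le\rho_k\|v_k-v_k'\|+\|\varepsilon_k\|.$$
Apply Lemma 2.2(1). The last claim holds because $B$ is convex, is invariant under $T$, and contains $0$. ∎

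In the proofs of this section we therefore assume that (1.3) holds exactly and that $u_1=\hat x$. We first show that the iterates are weakly close to $K$ at most indices.

**Lemma 3.2.** *Under this convention and Assumption 1, let $W\subseteq H$ be weakly sequentially closed and disjoint from $K$. Then $\{k:v_k\in W\}$ is thin. If $\dim H<\infty$, it is finite.*

*Proof.* Put $x_{2k-2}:=u_k$, $x_{2k-1}:=v_k$, $\lambda_{2k-2}:=s_k$ and $\lambda_{2k-1}:=t_k$. Then
$$\|x_{n+1}-T_{\lambda_n}x_n\|\to0,\qquad\liminf_n(\lambda_n+\lambda_{n+1}+\lambda_{n+2})>0. \tag{3.1}$$
Suppose that $\{n:x_n\in W\}$ is not thin. Then it has density at least some $c>0$ in intervals $\Delta_j$ with $|\Delta_j|\to\infty$. After deleting short initial segments, we may assume that $\min\Delta_j\to\infty$.

Let $B_0$ be the intersection of $B$ with the closed span of the $x_n$. In the weak topology $B_0$ is compact and metrizable. By separability, its weak and norm Borel sets coincide. Consider the compact metrizable space
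$$Z:=\big(B_0\times[0,4\|\hat x\|^2]\times[0,1]\big)^{\mathbb N\cup\{0\}},$$
with coordinates $(X_n,N_n,\Lambda_n)$, and its points $\omega_m:=(x_{m+n},\|x_{m+n}\|^2,\lambda_{m+n})_{n\ge0}$.

A subsequence of the measures $|\Delta_j|^{-1}\sum_{m\in\Delta_j}\delta_{\omega_m}$ converges weakly to a shift-invariant probability measure $\mathbb P$. This measure is carried by the cluster points of $(\omega_m)$. Since $W\cap B_0$ is weakly closed, $\mathbb P(X_0\in W)\ge c$.

Consider a cluster point $\lim_j\omega_{m_j}$, and put $D_n:=N_n-\|X_n\|^2$. For every $y\in H$,
$$\lim_j\|x_{m_j+n}-y\|^2=D_n+\|X_n-y\|^2 .$$
By (3.1), $\|x_{m_j+n+1}-T_{\Lambda_n}X_n\|\le\|x_{m_j+n}-X_n\|+o(1)$. Hence
$$\|X_{n+1}-T_{\Lambda_n}X_n\|^2\le D_n-D_{n+1}.$$
The right side has expectation zero, so $X_{n+1}=T_{\Lambda_n}X_n$ almost surely. In the same way, Lemma 2.1(3) gives $\Lambda_n(1-\Lambda_n)r(X_n)^2=0$ almost surely.

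Thus $X_{n+1}=TX_n$ when $\Lambda_n>0$, and $X_{n+1}=X_n$ otherwise. That is, almost surely,
$$X_n=T^{\nu_n}X_0,\qquad \nu_n:=|\{i<n:\Lambda_i>0\}|\le n. \tag{3.2}$$
By (3.1), $(\nu_n)$ takes each value at most three times.

Let $O$ belong to a countable base of the norm topology of $B_0$. By Birkhoff's ergodic theorem, the density $f_O$ of $\{n:X_n\in O\}$ exists almost surely, and
$$\mathbb P(X_0\in O,\ f_O=0)=\mathbb E\big[f_O\mathbf 1_{\{f_O=0\}}\big]=0.$$
So, almost surely, $\{n:\|X_n-X_0\|<\epsilon\}$ has positive lower density for every $\epsilon>0$. By (3.2), the same holds for $R_\epsilon(X_0)$. Proposition 2.1(1) gives $X_0\in K$ almost surely, which contradicts $\mathbb P(X_0\in W)\ge c$. Hence $\{n:x_n\in W\}$ is thin, and so is $\{k:v_k\in W\}$.

Now let $\dim H<\infty$. Apply what we have proved to the set $\{x:\operatorname{dist}(x,K)\ge\epsilon\}$. The indices with $\operatorname{dist}(x_n,K)<\epsilon$ then have bounded gaps. Since $T_\lambda(K)\subseteq K$, we also have $\operatorname{dist}(x_{n+1},K)\le\operatorname{dist}(x_n,K)+o(1)$. Thus $\operatorname{dist}(x_n,K)\to0$, and the compact set $W\cap B$ is visited only finitely often. ∎

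To pass from weak to strong closeness, we construct compact subsets of $K$ on which both steps of the scheme can be controlled.

**Lemma 3.3.** *For every $\delta\in(0,1)$ there is a nonempty compact convex set $C=C_\delta\subseteq K\cap B$ with $T(C)\subseteq C$ such that*
$$\varphi(x):=\langle P_Cx-x,\,P_Cx\rangle$$
*is weakly sequentially continuous on $H$ and satisfies $\varphi\le\delta\|\hat x\|^2$ on $K$.*

*Proof.* The mapping $Qx:=P_K((1-\delta)x)$ is a $(1-\delta)$-contraction of $K\cap B$ into itself. For a nonempty compact set $C\subseteq K\cap B$, put
$$\Gamma(C):=\overline{\operatorname{conv}}\bigcup_{n\ge0}T^n(Q(C))\subseteq K\cap B.$$
This set is compact by Proposition 2.1(3) and Mazur's theorem. Taking orbits and closed convex hulls does not increase Hausdorff distances. So $\Gamma$ is a $(1-\delta)$-contraction of a complete metric space, and it has a fixed point $C$. This set is convex and contains $Q(C)$. It is invariant under $T$ because $T$ is affine on $K$.

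Let $x\in K$ and $c:=P_Cx$. Put $e:=Qc-c$ and $f:=(1-\delta)c-Qc$, so that $e+f=-\delta c$. Lemma 2.1(2), applied to $C$ and to $K$, gives
$$\langle x-c,e\rangle\le0,\qquad\langle x-Qc,f\rangle\le0.$$
Therefore
$$\delta\varphi(x)=\langle x-c,e+f\rangle\le\langle e,f\rangle\le\tfrac14\|e+f\|^2\le\delta^2\|\hat x\|^2 .$$

Finally, let $y_j\rightharpoonup y$. By Lemma 2.1(2), every norm cluster point of $(P_Cy_j)$ equals $P_Cy$. As $C$ is compact, $P_Cy_j\to P_Cy$, and hence $\varphi(y_j)\to\varphi(y)$. ∎

**Theorem 3.1.** *Let $T$ be nonexpansive with $F(T)\ne\emptyset$. There is a compact convex set $C_T\subseteq K$, depending only on $T$, such that every run of Algorithm 3.1 satisfying Assumption 1 has the following properties.*

1. *$\operatorname{dist}(u_k,C_T)\to0$ and $\operatorname{dist}(v_k,C_T)\to0$. In particular, both sequences are relatively compact.*
2. *$\|u_k-\bar u_k\|+\|v_k-\bar v_k\|\to0$, where $\bar u_k,\bar v_k\in K$ are defined by*
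$$\bar u_1:=\hat x,\qquad\bar v_k:=T_{s_k}\bar u_k,\qquad\bar u_{k+1}:=T_{t_k}P_K(\rho_k\bar v_k). \tag{3.3}$$

Recursion (3.3) evaluates $T$ only on $K$, where it is the affine isometry $A$.

*Proof.* (1) Take $C=C_\delta$ and $\varphi$ from Lemma 3.3. Put $d_k:=\operatorname{dist}(u_k,C)$ and $c_k:=P_Cv_k$. Each $T_\lambda$ maps $C$ into itself, so it does not increase distances to $C$. Hence $\|v_k-c_k\|\le d_k$ and
$$d_{k+1}^2\le\|\rho_k(v_k-c_k)-\alpha_kc_k\|^2\le\rho_kd_k^2+2\alpha_k\rho_k\varphi(v_k)+\alpha_k^2\|c_k\|^2. \tag{3.4}$$

Fix $\sigma>\delta\|\hat x\|^2$. The set $\{\varphi\ge\sigma\}$ is weakly sequentially closed and disjoint from $K$. Let $E:=\{k:\varphi(v_k)\ge\sigma\}$. By Lemma 3.2 and Assumption 1(3), $(\alpha_k\mathbf 1_E(k))$ is negligible. Since $(\varphi(v_k))$ is bounded, (3.4) yields
$$d_{k+1}^2\le(1-\alpha_k)d_k^2+2\sigma\alpha_k+O\big(\alpha_k\mathbf 1_E(k)+\alpha_k^2\big).$$
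Apply Lemma 2.2(1) and let $\sigma\downarrow\delta\|\hat x\|^2$. We obtain
$$\limsup_k\operatorname{dist}(v_k,C_\delta)^2\le\limsup_k\operatorname{dist}(u_k,C_\delta)^2\le2\delta\|\hat x\|^2 .$$
As $\delta$ is arbitrary, both sequences are totally bounded. Their cluster points lie in
$$C_T:=\{x:\operatorname{dist}(x,C_\delta)^2\le2\delta\|\hat x\|^2\text{ for all }\delta\in(0,1)\}.$$
This set is closed, convex, totally bounded and contained in $K$.

(2) The sequences in (3.3) stay in $K\cap B$. Put $p_k:=P_K(\rho_k\bar v_k)$ and $f_k:=\rho_k\bar v_k-p_k$. Then $\|f_k\|\le\alpha_k\|\bar v_k\|$, and $\langle f_k,y-p_k\rangle\le0$ for $y\in K$. By Lemma 2.1(1),
$$
\begin{aligned}
\|u_{k+1}-\bar u_{k+1}\|^2&\le\|\rho_k(v_k-\bar v_k)+f_k\|^2\\
&\le\rho_k\|u_k-\bar u_k\|^2+2\langle f_k,\rho_kv_k-p_k\rangle\\
&\le\rho_k\|u_k-\bar u_k\|^2+2\|f_k\|\operatorname{dist}(\rho_kv_k,K).
\end{aligned}
$$
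The last term is $o(\alpha_k)$ by (1). Lemma 2.2(1) gives $\|v_k-\bar v_k\|\le\|u_k-\bar u_k\|\to0$. ∎

We can now determine the mappings for which (1.4) is superfluous.

**Theorem 3.2.** *For a nonexpansive $T$ with $F(T)\neq\emptyset$, the following are equivalent.*

1. $P_K(0)\in F(T)$.
2. *$u_k\to\hat x$ for every run of Algorithm 3.1 satisfying Assumption 1.*
3. *Iteration (1.1) converges weakly for every diffuse $(\alpha_k)$ satisfying (1.2).*

*Proof.* If (1) holds, then $P_K(0)=\hat x$, and so $P_K(\rho_k\hat x)=\hat x$ by Lemma 2.1(2). Recursion (3.3) is then constant, and Theorem 3.1 gives (2). Clearly (2) implies (3).

Suppose that (3) holds and $y:=P_K(0)\notin F(T)$. Choose $c$ with $\|y\|<c<\|\hat x\|$. The set $G:=\{k:\|T^ky\|\le c\}$ has bounded gaps, so $\alpha_k:=\mathbf 1_G(k)/k$ is diffuse and satisfies (1.2). By (3) and Theorem 3.1, the iterates (1.1) converge in norm to some $p$. Then $p=Tp$, so $\|p\|>c$. Moreover,
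$$\|u_{k+1}-T^{k+1}y\|^2\le\|u_k-T^ky-\alpha_ku_k\|^2\le\|u_k-T^ky\|^2-\alpha_k\big(2\|p\|(\|p\|-c)-o(1)\big).$$
This contradicts $\sum\alpha_k=\infty$. ∎

**Remark 3.2.** If $T^{n+1}x-T^nx\rightharpoonup0$ for every $x$, then $K=F(T)$ by Proposition 2.1(1), so (1) holds. In finite dimension, Theorem 3.2 characterizes the mappings for which (1.2) alone makes Halpern's iteration converge. In infinite dimension, the results of [7–9] concern smaller classes of mappings but do not need diffuseness.

When $P_K(0)$ is not fixed, the scheme can select a nonconstant orbit.

**Theorem 3.3.** *Let Assumption 1 hold, and let $A$ be as in Proposition 2.1. Suppose that, for some $\gamma\in[0,\infty)$ and $b\in H$, the sequences $(\beta_k-\gamma\alpha_k)$ and $(\alpha_k(A^{-2k}0-b))$ are negligible. Let $\zeta$ be the unique solution of*
$$\zeta=P_K\Big(\frac{b+\gamma A^{-1}\zeta}{1+\gamma}\Big). \tag{3.5}$$
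*Then $\|u_k-T^{2k-1}\zeta\|\to0$ and $\|v_k-T^{2k}\zeta\|\to0$.*

*Proof.* The right side of (3.5) is a strict contraction in $\zeta$, so the solution exists and is unique. Put $D:=I-A^{-1}$, which is monotone. By Lemma 2.1(2),
$$\langle\zeta-b+\gamma D\zeta,\,y-\zeta\rangle\ge0\qquad(y\in K). \tag{3.6}$$
The hypothesis also shows that $\beta_k\to0$ and that $(\beta_k)$ is tame.

For $\mu\in[0,1]$, the mapping $G_\mu:=I-\mu D$ preserves $K$ and commutes with $A$. On $K$ we have $T_{1-\mu}=AG_\mu$. Put $z_k:=A^{1-2k}\bar u_k$ and $a_k:=A^{-2k}0$; both sequences are bounded. Since $A$ commutes with $P_K$, recursion (3.3) becomes
$$z_{k+1}=G_{1-t_k}P_K\big(\rho_kG_{1-s_k}z_k+\alpha_ka_k\big).$$
Each of the three substeps moves its argument by $O(\alpha_k+\beta_k)$. In particular, $(\|z_{k+1}-z_k\|)$ is tame. Expanding the squares and using $P_K\zeta=\zeta$, we get
$$\|z_{k+1}-\zeta\|^2\le\|z_k-\zeta\|^2-2\alpha_k\langle z_k-a_k,z_k-\zeta\rangle-2\beta_k\langle Dz_k,z_k-\zeta\rangle+O\big((\alpha_k+\beta_k)^2\big).$$

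The last term is negligible. By Lemma 2.2(2), replacing $a_k$ by $b$ and $\beta_k$ by $\gamma\alpha_k$ in the other terms changes the right side by a negligible sequence. By (3.6) and monotonicity,
$$\langle z_k-b+\gamma Dz_k,z_k-\zeta\rangle\ge\|z_k-\zeta\|^2 .$$
Thus $\|z_{k+1}-\zeta\|^2\le(1-\alpha_k)\|z_k-\zeta\|^2+e_k$ with $(e_k)$ negligible, and $z_k\to\zeta$. The conclusions follow from Theorem 3.1(2) and $s_k\to1$. ∎

We say that the parameters have *mean ratio* $\gamma\in[0,\infty]$ if, for every $\delta>0$,
$$\frac{\beta(\Delta)}{\alpha(\Delta)}\to\gamma\quad\text{as }\min\Delta\to\infty,\ \text{ uniformly over intervals with }\alpha(\Delta)\ge\delta .$$
For finite $\gamma$, this is equivalent to negligibility of $(\beta_k-\gamma\alpha_k)$, because an interval of mass less than $1$ is a difference of two intervals with masses in $[1,3]$. Define
$$\zeta_\gamma:=\operatorname*{arg\,min}_{x\in F(T^2)}\Big\{\|x\|^2+\frac\gamma2\|x-Tx\|^2\Big\}\quad(\gamma<\infty),\qquad\zeta_\infty:=\hat x. \tag{3.7}$$
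The minimizer exists and is unique, since $T$ is affine on the closed convex set $F(T^2)\subseteq K$.

**Theorem 3.4.** *Let $(\alpha_k)$ be regular and satisfy (1.2), and let $\liminf s_kt_k>0$. Consider runs of Algorithm 3.1 that satisfy Assumption 1(4). Then $(u_k)$ and $(v_k)$ are relatively compact, with all cluster points in $F(T^2)$. Moreover, the following are equivalent.*

1. *$(u_k)$ converges strongly for every $H$ and every nonexpansive $T$ with a fixed point.*
2. *$(u_k)$ converges for $H=\mathbb R$ and $Tx=1-x$.*
3. *The parameters have a mean ratio $\gamma\in[0,\infty]$.*

*In that case $v_k\to\zeta_\gamma$ and $u_k\to T\zeta_\gamma$.*

*Proof.* Assumption 1 holds by Lemma 2.3, so Theorem 3.1 applies. Put
$$\ell_k:=(1-s_k)r(u_k)^2+(1-t_k)r(\rho_kv_k)^2.$$
For some $c>0$ and all large $k$ we have $s_k,t_k\ge c$. Lemma 2.1(3) then gives
$$c\,\ell_k\le\|u_k-\hat x\|^2-\|u_{k+1}-\hat x\|^2+\alpha_k\|\hat x\|^2 .$$
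Hence $(\ell_k)$ is tame, and so is $(\ell_{k+1})$.

*Cluster points.* We have $\|v_{k+1}-T^2v_k\|\le\sqrt{\ell_{k+1}}+\sqrt{\ell_k}+\alpha_k\|v_k\|$. Since $\alpha\sqrt\ell\le\sqrt\alpha\,(\alpha+\ell)$ for $\alpha,\ell\ge0$, the sequence $(\alpha_k(v_{k+1}-T^2v_k))$ is negligible. Put $d_k:=\bar v_k-A^2\bar v_k$. By Lemma 2.3(1) and Theorem 3.1(2), $(\alpha_kd_k)$ is negligible as well.

Applying $A^2$ to (3.3), we find
$$A^2\bar v_{k+1}=T_{s_{k+1}}T_{t_k}P_K(\rho_kA^2\bar v_k+\alpha_kA^20).$$
Therefore
$$\|d_{k+1}\|^2\le\|\rho_kd_k-\alpha_kA^20\|^2\le\rho_k\|d_k\|^2-2\langle\alpha_kd_k,A^20\rangle+O(\alpha_k^2),$$
and $d_k\to0$. So the cluster points of $(v_k)$ lie in $F(T^2)$. This set is convex and invariant under $T$, so it also contains those of $(u_k)$.

*(3) implies (1) when $\gamma<\infty$.* Let $b:=P_{F(A^2)}(0)$. Then $b\perp\ker(I-U^2)$, so $b$ is a limit of vectors of the form $y-U^{-2}y$. By Lemma 2.3(1), each sequence $(\alpha_kU^{-2k}(y-U^{-2}y))$ is negligible. By approximation, so is
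$$\alpha_k(A^{-2k}0-b)=-\alpha_kU^{-2k}b.$$
Thus Theorem 3.3 applies. The contraction in (3.5) commutes with $A^2$, so $T^2\zeta=\zeta$. Hence $v_k\to\zeta$ and $u_k\to T\zeta$.

Let $y\in F(T^2)$, $h:=y-\zeta$ and $d:=\zeta-T\zeta=D\zeta$. Then $\langle b,h\rangle=0$ and $Ud=-d$. If $f$ denotes the objective in (3.7), then (3.6) gives
$$f(y)-f(\zeta)=2\langle\zeta+\gamma d,h\rangle+\|h\|^2+\frac\gamma2\|h-Uh\|^2\ge0 .$$
Thus $\zeta=\zeta_\gamma$.

*(3) implies (1) when $\gamma=\infty$.* By Lemma 2.1(3),
$$r(u_{k+1})\le r(\rho_kv_k)\le r(u_k)+4\alpha_k\|\hat x\|. \tag{3.8}$$
Hence $\beta_kr(u_{k+1})^2\le\ell_k+O(\alpha_k)$, and $(\beta_kr(u_{k+1})^2)$ is tame.

Fix $\delta>0$. For large $n$ choose $\Delta=[m,n)$ with $\delta\le\alpha(\Delta)\le2\delta$. Then $m\to\infty$ and $\beta(\Delta)\to\infty$ as $n\to\infty$, so $\min_{k\in\Delta}r(u_{k+1})\to0$. By (3.8), $\limsup r(u_n)\le8\delta\|\hat x\|$.

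It follows that $r(v_n)\le r(u_n)\to0$. All cluster points of $(v_k)$ are therefore fixed, and $\limsup\langle\hat x-v_k,\hat x\rangle\le0$. Inequality (3.4) also holds with $C=\{\hat x\}$, and it gives $u_k\to\hat x$ and $v_k\to\hat x$.

*(1) implies (2)* trivially.

*(2) implies (3).* For $Tx=1-x$, the numbers $q_k:=2u_k-1$ satisfy
$$q_{k+1}=(2t_k-1)\big(\rho_k(2s_k-1)q_k+\alpha_k\big). \tag{3.9}$$
Let $q_k\to q$, and suppose first that $q\ne0$. Then $(2s_k-1)(2t_k-1)\to1$. Since $s_k,t_k\ge c$ eventually, both tend to $1$. For large $k$, (3.9) gives
$$\log\frac{q_{k+1}}q-\log\frac{q_k}q=-2\beta_k(1+o(1))+\alpha_k\Big(\frac1q-1+o(1)\Big).$$
Summation shows that $(\beta_k)$ is tame. The same identity then shows that $(\beta_k-\gamma\alpha_k)$ is negligible for $\gamma:=(1/q-1)/2$. As $\beta_k\ge0$, we have $\gamma\ge0$.

Suppose now that $q=0$. If $\Delta=[m,n)$ and $\beta(\Delta)\le\frac14$, then the factors $2s_k-1$ and $2t_k-1$, $k\in\Delta$, are positive and their product is at least $\frac12$. By (3.9),
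$$q_n\ge\tfrac12\big(1-e^{-\alpha(\Delta)}\big)-|q_m| .$$
Thus, for each $\epsilon>0$, every sufficiently late interval of mass at least $\epsilon$ has $\beta(\Delta)>\frac14$. Since $\alpha_k\to0$, subdivision gives $\beta(\Delta)\ge\frac14\lfloor\alpha(\Delta)/(2\epsilon)\rfloor$ for all sufficiently late intervals. As $\epsilon$ is arbitrary, the mean ratio is $\infty$. ∎

**Remark 3.3.** If $\sum(1-s_k)<\infty$, as in [13], and $(1-t_k)/(1-\rho_k)\to\gamma$, then the mean ratio is $\gamma$. For $s_k=t_k=1$ and weights of bounded variation, the convergence is Wittmann's theorem for $T^2$. For finite $\gamma$, the point $\zeta_\gamma$ solves the variational inequality of Moudafi's viscosity method [21] for the mapping $T^2$ and the contraction $\frac\gamma{1+\gamma}T$.

## 4. Applications to Monotone Inclusions

Let $\Psi,\Omega$ be maximal monotone, let $\Phi$ be $\mu$-cocoercive, and let $0<\eta<2\mu$. Assume that the problem
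$$0\in\Psi x+\Omega x+\Phi x \tag{4.1}$$
has a solution. With $J_{\eta\Omega}:=(I+\eta\Omega)^{-1}$, put
$$S:=J_{\eta\Psi}\circ(2J_{\eta\Omega}-I-\eta\Phi\circ J_{\eta\Omega})+I-J_{\eta\Omega}.$$

**Proposition 4.1** (Davis and Yin [22]). *The mapping $S$ is $\tau$-averaged with $\tau=2\mu/(4\mu-\eta)$, and $J_{\eta\Omega}(F(S))$ is the solution set of (4.1).*

In [13], Algorithm 3.1 is applied to $S$. We apply it to the over-relaxed mapping
$$T:=I+\tau^{-1}(S-I),$$
which is nonexpansive and has the same fixed points. When $\Phi=0$, one may take $\tau=\frac12$, and $T$ is the Peaceman–Rachford operator. Although $(u_k)$ may then stay away from $F(T)$, solutions can still be recovered.

**Theorem 4.1.** *Apply Algorithm 3.1 to this $T$ under the hypotheses of Theorem 3.4, and put*
$$y_k:=J_{\eta\Omega}\big(\tfrac12(w_k+Tw_k)\big).$$
*Then $(y_k)$ is relatively compact, and all its cluster points solve (4.1). If the parameters have mean ratio $\gamma$, then $y_k\to J_{\eta\Omega}\big(\frac12(\zeta_\gamma+T\zeta_\gamma)\big)$.*

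*Proof.* Since $T$ is affine on $K$, the point $\frac12(x+Tx)$ is fixed for every $x\in F(T^2)$. Now use $w_k-u_k\to0$, Theorem 3.4, the continuity of $J_{\eta\Omega}$, and Proposition 4.1. ∎

## 5. Examples

In this section $\theta_k=0$ and $\varepsilon_k=0$. Complex spaces are regarded as real Hilbert spaces.

**Example 5.1** (Averaging the limit cycle does not recover $\hat x$). Let $C\subseteq\mathbb R^2$ be the closed unit disc centered at $(2,2)$. Let $T$ be $P_C$ followed by reflection in the line $x_2=2$. Then $F(T^2)=C$, $F(T)=[1,3]\times\{2\}$ and $\hat x=(1,2)$.

For finite $\gamma$, the point $\zeta_\gamma$ minimizes $x_1^2+x_2^2+2\gamma(x_2-2)^2$ over $C$. The gradient at $\hat x$ is $(2,4)$, which is not normal to the circle. Thus $\zeta_\gamma\ne\hat x$, and its first coordinate exceeds $1$. The midpoint of $\zeta_\gamma$ and $T\zeta_\gamma$ is therefore a fixed point different from $\hat x$.

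**Example 5.2** (Cluster points need not be periodic). Let $H=\mathbb C$, $z:=e^{\sqrt2\pi i}$ and $Tx:=1+z(x-1)$. Put
$$m_k:=\lfloor k\sqrt2\rfloor,\qquad s_k:=1,\qquad t_k:=m_{k+1}-m_k-1\in\{0,1\},\qquad\alpha_k:=1/k.$$
Then $1-v_{k+1}=z^{1+t_k}(\rho_k(1-v_k)+\alpha_k)$ and $z^{-m_k}=e^{\sqrt2\pi i\{k\sqrt2\}}$, where braces denote the fractional part. By Weyl's equidistribution theorem,
$$z^{-m_{n+1}}(1-v_{n+1})=\frac1n\sum_{k=1}^nz^{-m_k}\longrightarrow\int_0^1e^{\sqrt2\pi ix}\,dx\ne0 .$$
The cluster points of $(v_k)$ fill a circular arc around $1$, and none of them is periodic. So $K$ cannot be replaced by the closure of the periodic points in Theorem 3.1. Likewise, $\liminf s_kt_k>0$ cannot be weakened to Assumption 1(1) in Theorem 3.4.

**Example 5.3** (Diffuseness cannot be omitted). Let $b_j$ be independent fair bits, and let $\omega:=\sum_{j\ge1}b_j2^{-j^2}$. On the complex $L^2$ space of these bits, put
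$$Vf:=e^{2\pi i\omega}f,\qquad Tf:=\mathbf 1+V(f-\mathbf 1).$$
The law of $\omega$ has no atoms. By Wiener's lemma, $N^{-1}\sum_{n<N}|\langle V^nf,f\rangle|^2\to0$ for every $f$. Hence $K=F(T)=\{\mathbf 1\}$. On the other hand, $\|V^{m_j}-I\|\le2\pi4^{-j}$ for $m_j:=2^{j^2}$.

Let $k_1:=1$ and $k_{j+1}:=k_j+m_j$. Run (1.1) with $\alpha_{k_j}=1/j$ and $\alpha_k=0$ otherwise. Conditions (1), (2) and (4) of Assumption 1 hold, and
$$\|u_{k_{j+1}}\|\le(1-1/j)\|u_{k_j}\|+O(4^{-j}).$$
Thus $u_{k_j}\to0\notin K$, and every $T^n0$ is a cluster point of $(u_k)$. If $(u_k)$ were relatively compact, the orbit of $0$ would be too. Since $T$ is an isometry, $0$ would then be a cluster point of its orbit, and so $0\in K$. Hence $(u_k)$ is not relatively compact.

## 6. Conclusion

Under Assumption 1, the Tikhonov factor makes the iterates of Algorithm 3.1 relatively compact, whether or not they converge. Their asymptotic behavior depends on $T$ only through its restriction to the almost periodic points. Under the hypotheses of Theorem 3.4, the mean ratio of $2-s_k-t_k$ to $1-\rho_k$, when it exists, selects the limit of $(v_k)$ from the family (3.7). The endpoints of this family are $P_{F(T^2)}(0)$ and $P_{F(T)}(0)$.

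Example 5.3 shows that some condition on $(\alpha_k)$ beyond (1.2) is needed in infinite dimension. We do not claim that diffuseness is the weakest such condition.

## References

[1] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[2] A. Genel, J. Lindenstrauss, An Example Concerning Fixed Points, Israel J. Math. 22 (1975), 81–86.

[3] B. Halpern, Fixed Points of Nonexpanding Maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[4] R. Wittmann, Approximation of Fixed Points of Nonexpansive Mappings, Arch. Math. 58 (1992), 486–491.

[5] H.-K. Xu, Iterative Algorithms for Nonlinear Operators, J. Lond. Math. Soc. 66 (2002), 240–256.

[6] T. Suzuki, Reich's Problem Concerning Halpern's Convergence, Arch. Math. 92 (2009), 602–613.

[7] T. Suzuki, A Sufficient and Necessary Condition for Halpern-Type Strong Convergence to Fixed Points of Nonexpansive Mappings, Proc. Amer. Math. Soc. 135 (2007), 99–106.

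[8] C.E. Chidume, C.O. Chidume, Iterative Approximation of Fixed Points of Nonexpansive Mappings, J. Math. Anal. Appl. 318 (2006), 288–295.

[9] S. Saejung, Halpern's Iteration in Banach Spaces, Nonlinear Anal. 73 (2010), 3431–3439.

[10] R.I. Boţ, E.R. Csetnek, D. Meier, Inducing Strong Convergence into the Asymptotic Behaviour of Proximal Splitting Algorithms in Hilbert Spaces, Optim. Methods Softw. 34 (2019), 489–514.

[11] B. Dinis, P. Pinto, Strong Convergence for the Alternating Halpern–Mann Iteration in CAT(0) Spaces, arXiv:2112.14525.

[12] L. Leuştean, P. Pinto, Rates of Asymptotic Regularity for the Alternating Halpern–Mann Iteration, arXiv:2206.02226.

[13] K. Ungchittrakool, N. Artsawang, Strongly Convergent Inertial Krasnosel'skiĭ–Mann and Ishikawa-Type Schemes for Fixed Point and Monotone Inclusion Problems with Applications to Image Restoration, Int. J. Anal. Appl. 23 (2025), 257.

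[14] M. Edelstein, On Non-Expansive Mappings of Banach Spaces, Proc. Cambridge Philos. Soc. 60 (1964), 439–447.

[15] C.M. Dafermos, M. Slemrod, Asymptotic Behavior of Nonlinear Contraction Semigroups, J. Funct. Anal. 13 (1973), 97–106.

[16] R.E. Bruck, On the Almost-Convergence of Iterates of a Nonexpansive Mapping in Hilbert Space and the Structure of the Weak ω-Limit Set, Israel J. Math. 29 (1978), 1–16.

[17] W.M. Ruess, W.H. Summers, Weak Almost Periodicity and the Strong Ergodic Limit Theorem for Contraction Semigroups, Israel J. Math. 64 (1988), 139–157.

[18] H. Furstenberg, Recurrence in Ergodic Theory and Combinatorial Number Theory, Princeton University Press, 1981.

[19] J.E. Hutchinson, Fractals and Self Similarity, Indiana Univ. Math. J. 30 (1981), 713–747.

[20] H.J. Kushner, D.S. Clark, Stochastic Approximation Methods for Constrained and Unconstrained Systems, Springer, 1978.

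[21] A. Moudafi, Viscosity Approximation Methods for Fixed-Points Problems, J. Math. Anal. Appl. 241 (2000), 46–55.

[22] D. Davis, W. Yin, A Three-Operator Splitting Scheme and Its Optimization Applications, Set-Valued Var. Anal. 25 (2017), 829–858.
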